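# Following the Test Error without Test Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Cataltepe and Magdon-Ismail observed that an error computed from training examples and test inputs can follow the test error while a nonlinear model overtrains on a noisy nonlinear target. We ask whether any such quantity can be guaranteed to do so. We answer this for classification with Gaussian inputs of any dimension and covariance, any smooth noisy target, and any learner that makes a fixed number of forward and backward passes. With two classes, a modified augmented error recovers the test error, even when the label noise vanishes polynomially. With three or more classes, the best possible accuracy is of order $\min(1,\log(1/\epsilon)/\sqrt{\log N})$, where $N$ is the number of examples and $\epsilon$ is the noise floor.

## 1 Introduction

The augmented error of Cataltepe and Magdon-Ismail [6] adds to the training error a multiple of the difference between the mean squared outputs on test and training inputs. Their figure 1 shows it following the test error of a nonlinear hypothesis. Their theory concerns a different matter, its minimizer for linear hypotheses.

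In this paper we take up the question raised by that figure. A training run has used all the labels. An observer has a record of the run and some test inputs, but does not know the update rule and cannot retrain. Can the observer find the test error?

Previous results include Schuurmans [15], who uses unlabeled inputs to detect overfitting. Bellec and Tan [3, 16] estimate the test error along the iterates of known algorithms in linear models. Patil, Wu and Tibshirani [14] allow nonlinear targets for least squares gradient descent. Han and Imaizumi [11] treat gradient descent on networks with single-index targets. Lovig [13] changes the training rule so that the training error tracks the test error. These consistent estimators all use the form of the learning algorithm.

Dynamical mean field theory [7, 10] describes training outputs as test-like outputs plus a memory term, for regular update rules, proportional dimension, and targets that depend on a few directions. We prove such a description without these three restrictions, and then determine when the memory term can be found from the record.

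We use the Gaussian conditioning method of [4, 2], in the form for arbitrary adaptive queries used in [5]. The new step is to apply it only to a hidden set of examples whose labels are pure noise, and to reach the other examples by the reweighting of Horvitz and Thompson [12]. Garg et al. [9] add randomly labeled examples deliberately. Ours are already in the data, and nobody knows which they are.

Section 2 gives the setting, and section 3 describes the effect of overtraining. Section 4 modifies the augmented error and solves the two-class case. Section 5 gives matching bounds for more classes. Section 6 shows that the test inputs are needed.

## 2 Watching a Learner through the Test Inputs

The **training set** is $\{(x_n,f_n)\}_{n=1}^N$ and the **test inputs** are $y_1,\dots,y_M$. All inputs are independent $\mathcal N(0,\Sigma)$ vectors in $\mathbb R^d$, with $\Sigma$ positive definite and unknown. They form the columns of $X_{d\times N}$ and $Y_{d\times M}$.

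Labels lie in $\{1,\dots,K\}$ and are drawn independently from an unknown **target** $p(c\mid x)$. We assume that it is noisy and smooth:
$$p(c\mid x)\ge\epsilon,\qquad |p(c\mid x)-p(c\mid x')|\le L\,\|\Sigma^{-1/2}(x-x')\|,$$
where $0<\epsilon\le 1/(2K)$. The target may depend on all $d$ directions.

The **learner** knows the labels and works in $t\le d$ rounds. In round $s$ it makes:

- a backward pass, in which it chooses $\psi^{(s)}\in\mathbb R^N$ and receives $X\psi^{(s)}$;
- a forward pass, in which it chooses $v_s\in\mathbb R^d$ and receives $X^Tv_s$.

Each choice is any measurable function of the labels, the earlier answers and an independent random seed. We take the columns of $V=(v_1,\dots,v_t)$ to be linearly independent, since a redundant forward pass can be replaced by a new direction.

Training a network with $w$ first-layer units for $m$ steps takes at most $2w(m+1)$ rounds, the $\psi^{(s)}$ being the back-propagated errors. The depth and the loss are arbitrary. Minibatches, dropout, Adam and discontinuous updates are all allowed. Each hypothesis met during training has the form $g(V^Tx)$. Its **test error** $E(g)$ is its expected loss on a new example, with the run held fixed.

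The **record** of example $n$ is $r_n=(V^Tx_n,\psi_n)\in\mathbb R^{2t}$, where $\psi_n=(\psi_n^{(1)},\dots,\psi_n^{(t)})$. The observer sees the labels, the records and the vectors $V^Ty_m$.

Let $S$ and $\hat S$ be the lower triangular Cholesky factors of $V^T\Sigma V$ and $V^TYY^TV/M$. Let $\pi^*(c\mid z)$ be the probability that a new example has label $c$, given $S^{-1}V^Tx=z$. It is an average of $p$ over the unobserved directions, so it is $L$-Lipschitz in $z$. Together, $S$ and $\pi^*$ determine every test error.

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. A **$k$-polyhedron** is an intersection of at most $k$ open or closed half-spaces. We use one standard inequality, which follows from symmetrization, contraction and the VC bound [17, chapters 6 and 8]. If $(b_n,u_n)$, $n\le N$, are independent pairs in $[-1,1]\times\mathbb R^m$, then over $k$-polyhedra $B$:
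$$\mathbb E\sup_B\Big|\sum_n\big(b_n1_B(u_n)-\mathbb E\,b_n1_B(u_n)\big)\Big|\le C_k\sqrt{mN}.\tag{1}$$

## 3 Overtraining Is a Shear

A **shear** replaces each $V^Tx_n$ by $V^Tx_n-T\psi_n$, where $T$ is a lower triangular $t\times t$ matrix. Some shear makes the training set look like a labeled test set.

**Theorem 1:** There is a random lower triangular $T^*$ such that, over labels $c$ and $k$-polyhedra $B$,
$$\mathbb E\sup_{c,B}\left|\frac{\#\{n:f_n=c,\ V^Tx_n-T^*\psi_n\in B\}}{N}-\Pr(f=c,\ V^Tx\in B\mid V)\right|\le \frac{C(1+L)\,t^{3/2}}{\epsilon\sqrt N}.$$
Here $(x,f)$ is a new example, and $C$ depends only on $k$ and $K$.

The bound does not involve $d$ or $\Sigma$, and it allows polynomially many passes. We first prove a lemma that is also used later. Put
$$\zeta_n=S^{-1}(V^Tx_n-T^*\psi_n).$$

**Lemma 1:** On an extended probability space there are $T^*$, a set $J\subseteq\{1,\dots,N\}$ and $\sigma$-fields $\mathcal F_1\subseteq\dots\subseteq\mathcal F_t$ with these properties.

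(a) For each $c$, the count $\#\{n\in J:f_n=c\}$ is Binomial$(N,\epsilon)$.

(b) $\mathcal F_s$ determines $J$, the labels, $v_{\le s}$, and $(\zeta_{n,<s},\psi_{n,\le s})_{n\in J}$. Given $\mathcal F_s$, the $\zeta_{nj}$ with $n\in J$ and $j\ge s$ are independent standard normals.

(c) Over labels $c$ and $k$-polyhedra $B\subseteq\mathbb R^{2t}$,
$$\mathbb E\sup_{c,B}\bigg|\frac1N\sum_{n:f_n=c}1_B(r_n)-\frac1{\epsilon N}\sum_{n\in J:f_n=c}\pi^*(c\mid\zeta_n)1_B(r_n)\bigg|\le\frac{C(1+L)\,t}{\epsilon\sqrt N}.$$

**Proof:** By a linear change of coordinates we may take $\Sigma=I$.

*The hidden set.* Put each $n$ in $J$ with probability $K\epsilon$, independently of the inputs. For $n\in J$ draw $f_n$ uniformly. Otherwise draw it from $(p(\cdot\mid x_n)-\epsilon)/(1-K\epsilon)$. The labels then have the correct law, and (a) holds.

Given the training set and the seed, the events $n\in J$ are independent, with probabilities $\epsilon/p(f_n\mid x_n)$. By (1), the first average in (c) differs from
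$$\frac1{\epsilon N}\sum_{n\in J:f_n=c}p(c\mid x_n)1_B(r_n)\tag{2}$$
by at most $C\sqrt t/(\epsilon\sqrt N)$ in expected supremum.

*Substitute inputs.* Let $\mathcal F$ initially be generated by $J$, the labels, the seed and the inputs outside $J$. Let $\tilde X=X_J$, the matrix of inputs in $J$. At any moment, let $P$ be the projection onto the forward directions used so far. Let $Q\subseteq\mathbb R^J$ be the span of the restrictions to $J$ of the backward vectors used so far. We update $\mathcal F$ and $\tilde X$ so that three properties persist:

1. $\mathcal F$ determines $P\tilde X$ and all answers given to the learner.
2. Given $\mathcal F$, the columns of $(I-P)\tilde X$ are independent $\mathcal N(0,I-P)$.
3. The rows of $\tilde X-X_J$ lie in $Q$.

Consider a backward pass. If $Q$ does not grow, the answer is already determined. Otherwise let $q$ be a unit vector in the new $Q$ orthogonal to the old one. By property 3, $X_Jq=\tilde Xq$. Add this vector to $\mathcal F$, which determines the answer. Then, with a fresh standard normal $\xi$, replace
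$$\tilde X\ \leftarrow\ \tilde X+(I-P)(\xi-\tilde Xq)q^T.$$
The revealed component of $(I-P)\tilde X$ was independent of the other components, and it has been replaced by an independent copy. So all three properties persist.

Consider forward pass $s$. Let $\mathcal F_s$ be the current $\mathcal F$, and let $e_s$ be the unit vector along $(I-P)v_s$. Add $\tilde X^Te_s$ to $\mathcal F$. Given $\mathcal F_s$, this vector is standard normal and independent of the remaining part of $\tilde X$. It agrees with $X_J^Te_s$ orthogonally to $Q$, and the component of $X_J^Te_s$ in $Q$ is determined by the backward answers. So the three properties persist again.

Later updates do not change $\tilde X^Te_s$. By property 3, it differs from $X_J^Te_s$ by a combination of $\psi^{(1)},\dots,\psi^{(s)}$ restricted to $J$. Also $(e_s^Tx)_{s\le t}=S^{-1}V^Tx$. Hence there is a lower triangular $T^*$ with $\zeta_{ns}=e_s^T\tilde x_n$ for all $n\in J$. This proves (b).

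*The target barely changes.* Let $F$ be $L$-Lipschitz, with Hermite components $F_j$. For standard normal vectors $\xi,\xi'$ with correlation $\rho\in[0,1]$,
$$\mathbb E(F(\xi)-F(\xi'))^2=2\sum_j(1-\rho^j)\|F_j\|^2\le2(1-\rho)\sum_j j\|F_j\|^2\le2(1-\rho)L^2.$$
Condition on $\mathcal F$ just before a backward update. The old and new $n$th columns have the same $P$-part, and their other parts have correlation $1-q_n^2$. The absolute changes in $p(f_n\mid\tilde x_n)$ therefore have expected sum at most $\sqrt2L\sum_n|q_n|\le L\sqrt{2N}$. So replacing $x_n$ by the final $\tilde x_n$ inside $p$ in (2) costs at most $\sqrt2Lt/(\epsilon\sqrt N)$.

Given the final $\mathcal F$, the records are fixed, the $\tilde x_n$ are independent, and $p(c\mid\tilde x_n)$ has mean $\pi^*(c\mid\zeta_n)$. One more use of (1) gives (c). $\square$

**Proof of Theorem 1:** Keep $\Sigma=I$. Put $a_{ns}=\sum_{j\le s}\zeta_{nj}e_j$, and let $\xi_s$ be standard normal on the orthogonal complement of $e_1,\dots,e_s$. For a $k$-polyhedron $B\subseteq\mathbb R^d$ define
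$$\Gamma_s(c,B)=\frac1{\epsilon N}\sum_{n\in J:f_n=c}\mathbb E_{\xi_s}\big[p(c\mid a_{ns}+\xi_s)\,1_B(a_{ns}+\xi_s)\big].$$
By (a), $\Gamma_0(c,B)$ differs from $\Pr(f=c,x\in B)$ by at most $K/\sqrt{\epsilon N}$ in expected supremum. By (b), $\mathbb E[\Gamma_s\mid\mathcal F_s]=\Gamma_{s-1}$.

To bound $\sup|\Gamma_s-\Gamma_{s-1}|$, move $\mathbb E_{\xi_s}$ outside the supremum. For fixed $\xi_s$, the condition $a_{ns}+\xi_s\in B$ defines a $k$-polyhedron in $\zeta_{n,\le s}\in\mathbb R^s$. So (1), applied given $\mathcal F_s$, bounds the expected supremum by $C\sqrt t/(\epsilon\sqrt N)$. Sum this over $s\le t$.

If $B$ is defined by inequalities on $V^Tx$, then $\Gamma_t$ is the second average in (c), for the corresponding polyhedron of records. Now (c) finishes the proof. $\square$

## 4 Properties of the Sheared Augmented Error

The observer knows neither $J$ nor $T^*$. From now on $t,k,K,L$ are fixed, and
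$$N\to\infty,\qquad M\ge(\log N)^3,\qquad \epsilon\ge N^{-1/8}.$$
The dimension, covariance, target and learner may change arbitrarily with $N$, so all limits are uniform over them. The errors in theorem 1 and lemma 1(c) are $O_P(N^{-3/8})$. Since $Y$ is independent of the run, the lower triangular matrix $A=\hat S^{-1}S$ satisfies $\|A-I\|=O_P(M^{-1/2})$.

Standardize the sheared outputs using the test inputs:
$$z_n(T)=\hat S^{-1}(V^Tx_n-T\psi_n).$$
Let $\Pi$ be the set of conditional label distributions $\pi(c\mid z)$ that are $L$-Lipschitz in $z\in\mathbb R^t$. Put $\|z\|_*^2=\sum_s\min(z_s^2,\log N)$. The **sheared augmented error** is
$$E_{\rm aug}(T,\pi)=-\frac1N\sum_{n}\log\pi(f_n\mid z_n(T))-\frac12\left(\frac1M\sum_m\|\hat S^{-1}V^Ty_m\|^2-\frac1N\sum_n\|z_n(T)\|_*^2\right).$$
This has the form of the augmented error of [6], with log loss and augmentation parameter $-1/2$. The average over test inputs equals $t$, so they act through $\hat S$. The value $-1/2$ makes the criterion a negative log-likelihood, up to truncation and a constant. No Jacobian appears, as in additive coupling models [8].

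Let $H$ be the conditional entropy of a new label given $V^Tx$. It is the least test log loss of any predictor built on the outputs $V^Tx$. Let $(\hat T,\hat\pi)$ minimize $E_{\rm aug}$ to within $1/N$ over lower triangular $T$ and $\pi\in\Pi$.

**Theorem 2:** For any number of classes, $E_{\rm aug}(\hat T,\hat\pi)-H\to0$ in probability.

**Proof:** See the appendix. $\square$

This holds even if the learner has memorized every training label.

### 4.1 $\hat\pi$ as an Estimator of $\pi^*$

Finding the test error of a particular hypothesis requires $\pi^*$ itself. With two classes the following fact identifies it.

**Lemma 2:** Suppose $a_1,a_2\ge0$ have positive integrals and, for all real $u$,
$$a_1(u)+a_2(u)=\varphi(u)=a_1(u-m_1)+a_2(u-m_2).$$
Then $m_1=m_2=0$.

**Proof:** Comparing means gives $m_1\int a_1+m_2\int a_2=0$. If the shifts are not both zero, we may suppose $m_1>0>m_2$. At $\omega=2\pi/(m_1-m_2)$ we have $e^{i\omega m_1}=e^{i\omega m_2}\ne1$. Taking Fourier transforms gives $e^{-\omega^2/2}=e^{i\omega m_1}e^{-\omega^2/2}$, a contradiction. $\square$

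For a loss $\ell$ with values in $[0,1]$, define
$$\hat E(g)=\int\sum_c\ell\big(g(\hat Sz),c\big)\,\hat\pi(c\mid z)\,\varphi(z)\,dz.$$

**Theorem 3:** If $K=2$, then $\sup_g|\hat E(g)-E(g)|\to0$ in probability, where the supremum is over all measurable $g$.

**Proof:** See the appendix. $\square$

Thus $\hat E$ follows the test error throughout the run. Stopping where $\hat E$ is least is asymptotically as good as stopping where $E$ is least.

## 5 A Method for Any Number of Classes

Lemma 2 is false for three pieces, so we need another way to find the shear. On $J$, a wrong shear pushes too many examples into the tails.

Define $R$ by $\bar\Phi(R)=N^{-1/4}$, so that $R\sim\sqrt{(\log N)/2}$. Choose $\tilde T$ to minimize, for each $s$,
$$\#\{n:|z_{ns}(T)|>R\}.$$
These are separate minimizations, one over each row of $\hat S^{-1}T$. Let $\tilde E(g)$ be the fraction of training examples with $g(V^Tx_n-\tilde T\psi_n)\ne f_n$. This method needs neither $L$ nor $\epsilon$.

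In this section the loss is misclassification. Let $G_k$ be the class of classifiers determined by the signs of $k$ affine functions on $\mathbb R^t$. For suitable $k$ it contains all ReLU network classifiers of a given size.

**Theorem 4:** For any number of classes,
$$\sup_{g\in G_k}|\tilde E(g)-E(g)|=O_P\!\left(\frac{\log(1/\epsilon)}{\sqrt{\log N}}\right).$$

**Theorem 5:** Let $K\ge3$, $L\ge1$, $\epsilon\le1/64$ and $t=1$. There is an absolute constant $c_0>0$ such that the following holds for all large $N$, and all $d$ sufficiently large given $N$. For every estimator, even one that sees $\Sigma,X,Y,V$ as well as the labels and records, there are a target and a learner for which it misses the test error of a fixed $g\in G_1$ by at least
$$c_0\min\left(1,\frac{\log(1/\epsilon)}{\sqrt{\log N}}\right)$$
with probability at least $1/3$.

**Proofs:** See the appendix. $\square$

In the range $\epsilon\ge N^{-1/8}$, these theorems determine what can be estimated consistently:

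- the best test log loss, for any number of classes;
- the test error with two classes;
- the test error with three or more classes, if and only if $\log(1/\epsilon)=o(\sqrt{\log N})$.

The lower bound also applies to the original augmented error, however its parameter is chosen.

## 6 Extensions

Extra unlabeled inputs serve as well as test inputs. If $\Sigma$ is known, we can take $\hat S=S$. The proofs are unchanged in both cases.

The labels and records alone do not suffice, even with two classes. Take $\Sigma=I$, labels $\pm1$, and $p(1\mid x)=\frac12+\frac14\tanh x^{(1)}$, where $x^{(i)}$ is the $i$th coordinate. Let $X'$ consist of the last $d-2$ rows of $X$. Consider the two learners
$$\psi^{(1)}=0,\quad v_1=(1,0,\dots,0),\quad\psi^{(2)}=X^Tv_1,\quad v_2=\Big(\pm1,\ 1,\ \mp\frac{X'\psi^{(2)}}{d-2}\Big).$$
Then $X^Tv_2$ is the second row of $X$ plus $\pm(I-X'^TX'/(d-2))\psi^{(2)}$. That row is standard normal and independent of the labels and the other terms. The added term tends to zero as $d\to\infty$ with $N$ fixed. So the total variation distance between the two laws of labels and records tends to zero.

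On a new input, however, $v_2^Tx$ approaches $\pm x^{(1)}+x^{(2)}$. The test errors of $\operatorname{sign}(v_2^Tx)$ therefore tend to constants on opposite sides of $1/2$.

## 7 Conclusions and Future Work

For Gaussian inputs and smooth noisy targets, overtraining shears the training outputs. Test inputs let an observer undo the shear with two classes, and with more classes exactly when there is enough noise.

These results concern what can be known from a run, and they do not yet give a practical method. Theorems 2 and 3 give no rate, the minimizations are not convex, and only theorem 1 lets the number of passes grow. Noiseless targets, continuous outputs and non-Gaussian inputs remain open.

## Appendix

**Proof of Theorem 2:** It suffices to show that every sequence of problems has a subsequence along which the claim holds almost surely.

*Passing to a limit.* By lemma 1, inequality (1) and the law of large numbers, the following quantities tend to zero in probability:

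(i) $\log N$ times the supremum in lemma 1(c), with $k=2t$;

(ii) for each $s$, the supremum over $c$, $u$ and $2t$-polyhedra $B$ of
$$\frac1{|J|}\Big|\sum_{n\in J:f_n=c}1_B(\zeta_{n,<s},\psi_{n,\le s})\big(1\{\zeta_{ns}\le u\}-\Phi(u)\big)\Big|;$$

(iii) $\#\{n\in J:f_n=c\}/(\epsilon N)-1$, $\ |J|^{-1}\sum_{n\in J}\|\zeta_n\|^4-t(t+2)$, and $\|A-I\|$.

Pass to a subsequence along which they tend to zero almost surely, and fix such an outcome. The rest of the argument is deterministic and applies to every further subsequence.

Write $z_n(\hat T)=A(\zeta_n+\mu_n)$, where $\mu_n=S^{-1}(T^*-\hat T)\psi_n$. Then $\mu_{ns}$ is a linear function of $\psi_{n,\le s}$. By Arzelà–Ascoli and tightness, we may assume that:

- $\hat\pi\to\pi$ and $\pi^*\to\pi^\circ$, locally uniformly;
- the empirical law of $(f_n,\zeta_n,\mu_n)_{n\in J}$ tends to a law $\nu$ on $\{1,\dots,K\}\times\mathbb R^t\times[-\infty,\infty]^t$.

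Apply (ii) to orthants whose boundaries are $\nu$-null. Together with (iii), this shows that under $\nu$,
$$f\text{ is uniform, and }\zeta_s\sim\mathcal N(0,1)\text{ is independent of }(f,\zeta_{<s},\mu_{\le s}).\tag{3}$$
Apply (i) to the same orthants. It shows that the empirical law over all $N$ examples tends to
$$\nu^\circ=K\,\pi^\circ(f\mid\zeta)\,\nu.$$
Under $\nu^\circ$ the vector $\zeta$ is standard normal. Also $H$ tends to $H^\circ=-\mathbb E_{\nu^\circ}\log\pi^\circ(f\mid\zeta)$.

*Upper bound.* Evaluate $E_{\rm aug}$ at $T^*$ and $(1-\delta)\pi^*+\delta/K$, for fixed $0<\delta<1$. The log loss is bounded, and its average has limit at most $H^\circ-\log(1-\delta)$. For the quadratic term use
$$\min(z_s^2,\log N)=\int_0^{\log N}1\{z_s^2>u\}\,du.$$
By (i), its average over all examples is within $o(1)$ of its weighted average over $J$. The latter tends to $\mathbb E_{\nu^\circ}\zeta_s^2=1$, because (iii) gives uniform integrability. Letting $\delta\to0$,
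$$\limsup E_{\rm aug}(\hat T,\hat\pi)\le H^\circ.\tag{4}$$

*Lower bound.* Put $z=\zeta+\mu$. Let $\pi_s$ and $\pi_s^\circ$ be the standard normal averages of $\pi$ and $\pi^\circ$ over their last $t-s$ arguments. Define
$$W_s=\pi_s(f\mid z_{\le s})\prod_{j\le s}\frac{\varphi(z_j)}{\varphi(\zeta_j)},\qquad W_s^\circ=\pi_s^\circ(f\mid\zeta_{\le s}),$$
with $W_s=0$ if any of $\mu_1,\dots,\mu_s$ is infinite. By (3), integrating over $\zeta_s$ gives
$$\mathbb E_\nu[W_s\mid f,\zeta_{<s},\mu_{\le s}]=W_{s-1}1\{\mu_s\text{ finite}\}.$$
So under $\nu$, for the filtration $\sigma(f,\zeta_{\le s},\mu_{\le s})$, the sequence $W$ is a supermartingale and $W^\circ$ is a martingale. Both start with mean $1/K$. In particular,
$$\mathbb E_{\nu^\circ}[W_t/W_t^\circ]=K\,\mathbb E_\nu\big[W_t1\{W_t^\circ>0\}\big]\le1.$$

For fixed $b$ and large $N$, the summand $\frac12\|z_n\|_*^2-\log\hat\pi(f_n\mid z_n)$ is at least $\min\big(b,\frac12\|z_n\|^2-\log\hat\pi(f_n\mid z_n)\big)$. As functions of $z_n$, these truncations are continuous, equal $b$ outside a fixed ball, and converge uniformly. Let $N\to\infty$ and then $b\to\infty$. With Jensen's inequality this gives
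$$\liminf E_{\rm aug}(\hat T,\hat\pi)\ge H^\circ-\mathbb E_{\nu^\circ}\log(W_t/W_t^\circ)\ge H^\circ.\tag{5}$$
Together, (4) and (5) prove the theorem. $\square$

**Proof of Theorem 3:** Continue with the same limit. Equality holds in Jensen's inequality in (5), so $W_t=W_t^\circ$ almost surely where $W_t^\circ>0$. Since $\mathbb E_\nu W_t\le\mathbb E_\nu W_t^\circ$, they agree $\nu$-almost surely. The supermartingale $W$ therefore has constant mean and is a martingale. Hence $W_s=W_s^\circ$ for every $s$.

We show by induction that $\pi_s=\pi_s^\circ$, and that $\mu_{\le s}=0$ almost surely on $\{W_s^\circ>0\}$. For $s=0$ this is the identity $W_0=W_0^\circ$.

Assume it for $s-1$. Condition on $\zeta_{<s}=w$, outside a null set of $w$. Both labels have conditional probability $1/2$ under $\nu$. Put $a_c(u)=\varphi(u)\pi_s^\circ(c\mid w,u)$.

Suppose $\int a_c>0$. Then $\mu_{<s}=0$ given $f=c$. By (3), continuity and the identity $W_s=W_s^\circ$, almost every conditional value $m_c$ of $\mu_s$ is finite and satisfies
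$$\varphi(u)\,\pi_s(c\mid w,u)=a_c(u-m_c)\quad\text{for all }u.\tag{6}$$
If instead $\int a_c=0$, then both sides vanish because $\pi_{s-1}=\pi_{s-1}^\circ$, and we set $m_c=0$.

Summing (6) over the two labels gives $\varphi(u)=a_1(u-m_1)+a_2(u-m_2)$. If both integrals are positive, lemma 2 gives $m_1=m_2=0$. If one is zero, comparing means gives the same conclusion. This completes the induction.

Thus $\pi=\pi^\circ$. Draw $(z,f)$ from $\varphi\hat\pi$, and draw $(\zeta,f')$ from $\varphi\pi^*$. Since $A\to I$, the densities of $(z,f)$ and $(A\zeta,f')$ have the same pointwise limit $\varphi\pi^\circ$. By Scheffé's lemma their total variation distance tends to zero. This distance bounds $|\hat E(g)-E(g)|$ for every $g$, because $\hat SA=S$. $\square$

**Proof of Theorem 4:** We have $\|A-I\|=o_P(R^{-2})$ and $|J|/(\epsilon N)\to K$ in probability. Write
$$z_{ns}(\tilde T)=A_{ss}(\zeta_{ns}+\eta_{ns}),$$
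where $\eta_{ns}$ is a linear function of $(\zeta_{n,<s},\psi_{n,\le s})$. Put $\bar\eta_{ns}=\min(|\eta_{ns}|,1)$.

*The shear is nearly correct on $J$.* Since $z_n(T^*)=A\zeta_n$, theorem 1 shows that the tail count at $T^*$ is $O_P(N^{3/4})$. The same is then true at the minimizer $\tilde T$.

Put $R'=R/A_{ss}$. Apply (1) given $\mathcal F_s$. It is uniform over linear functions and thresholds, so
$$\sum_{n\in J}\bar\Phi(R'-\bar\eta_{ns})\le\#\{n\in J:|z_{ns}(\tilde T)|>R\}+O_P(\sqrt N)=O_P(N^{3/4}).$$
Since $-(\log\bar\Phi)'(u)\ge u$, with probability tending to one we have
$$\bar\Phi(R'-\bar\eta_{ns})\ge\bar\Phi(R')e^{(R'-1)\bar\eta_{ns}}\ge\tfrac12N^{-1/4}e^{R\bar\eta_{ns}/2}.$$
The average of $e^{R\bar\eta_{ns}/2}$ over $J$ is therefore $O_P(1/\epsilon)$. By Jensen's inequality,
$$\frac1{|J|}\sum_{n\in J}\bar\eta_{ns}=O_P\big(\log(1/\epsilon)/R\big).\tag{7}$$

*Few decisions change.* For $\theta\in\mathbb R^t$ and $b\in\mathbb R$ put
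$$\Delta_{ns}=\theta^T\zeta_n+\sum_{j\le s}\theta_j\eta_{nj}-b.$$
Fix $\theta$, $b$ and the linear functions defining $\eta$, and let $n\in J$. Given $\mathcal F_s$, the variable $\Delta_{n,s-1}$ is normal with variance at least $\theta_s^2$, and the increment $\theta_s\eta_{ns}$ is known. So the sign changes at step $s$ with probability at most $\bar\eta_{ns}$.

This event is a union of two 2-polyhedra in $(\zeta_n,\psi_{n,\le s})$. By (1), uniformly over all the choices just fixed, the number of $n\in J$ for which $\Delta_{n0}$ and $\Delta_{nt}$ differ in sign is at most
$$\sum_s\sum_{n\in J}\bar\eta_{ns}+O_P(\sqrt N).$$
By (7), lemma 1(c) and $\pi^*\le1$, the fraction of all examples with such a change is $O_P(\log(1/\epsilon)/R)$, uniformly in $\theta$ and $b$.

*Conclusion.* Let $D$ be the diagonal part of $A$. Up to the error just bounded, $\tilde E(g)$ is the training error of the predictions $g(\hat SD\zeta_n)$. By theorem 1, this is within $O_P(N^{-3/8})$ of the test error of $g(SA^{-1}D\zeta)$, where $\zeta=S^{-1}V^Tx$.

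Put $\kappa=\|A^{-1}D-I\|=o_P(R^{-2})$. Replacing $A^{-1}D$ by $I$ changes the sign of an affine function with unit normal $\theta$ with probability at most
$$\Pr\big(|\theta^T\zeta-b|\le\kappa\|\zeta\|\big)\le\sqrt\kappa+t\kappa=o_P(1/R).$$
There are $k$ such functions, and the theorem follows. $\square$

**Proof of Theorem 5:** First let $K=3$, with labels $-1,0,1$, and take $\Sigma=I$. Put
$$R_0=2\sqrt{\log N}+1,\qquad a=\min\left(1,\frac{\log(1/(8\epsilon))}{R_0+1}\right).$$
Since $\epsilon\le1/64$, the number $a$ has the order stated in the theorem. Let $\bar u$ be $u$ clipped to $[-R_0,R_0]$, and let $\lambda(u)=1/(1+e^{-u})$. Define
$$p_+(\pm1\mid u)=\tfrac14\lambda(\pm a\bar u-a^2/2),\qquad p_-(c\mid u)=p_+(-c\mid u),$$
where $p_+(0\mid u)$ takes the remaining probability. This is Barker's rule [1] for steps of length $a$. All probabilities are at least $\frac18e^{-a(R_0+1)}\ge\epsilon$, and all are $\frac18$-Lipschitz in $u$.

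For $|u|\le R_0-1$ and every $c$,
$$\varphi(u)\,p_+(c\mid u)=\varphi(u-ac)\,p_-(c\mid u-ac).\tag{8}$$
For $c=0$ this is immediate. For $c=\pm1$, both sides equal
$$\frac{\varphi(u)\varphi(u-ac)}{4\big(\varphi(u)+\varphi(u-ac)\big)}.$$

Draw $w\sim\mathcal N(0,I/d)$ and give it to the learner as an initial weight. Let $\psi^{(1)}$ be the label vector $\mathbf f$. Consider two cases:

- the target is $p_+(c\mid w^Tx)$ and $v_1=w$;
- the target is $p_-(c\mid w^Tx)$ and $v_1=w+aX\mathbf f/d$.

Let $d\to\infty$ with $N$ fixed. Then $\|w\|\to1$, so both targets meet our assumptions with probability tending to one.

Condition on $X$ and put $G=X^TX/d$. The part of $v_1$ orthogonal to the columns of $X$ has the same law in both cases, and is independent of $(X^Tv_1,\mathbf f)$. So is $Y$. It remains to compare the laws of $(X^Tv_1,\mathbf f)$. With $\mathbf u=X^Tw\sim\mathcal N(0,G)$, this pair is $(\mathbf u,\mathbf f)$ in the first case and $(\mathbf u+aG\mathbf f,\mathbf f)$ in the second.

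Since $G\to I$, Scheffé's lemma shows that these laws converge in total variation to the $N$-fold products of the two sides of (8). The products are at distance at most $2N\bar\Phi(R_0-1)\le1/N$.

Let $g$ predict $\operatorname{sign}(v_1^Tx)$. In both cases $\|v_1-w\|\to0$. The two test errors therefore converge in probability to constants that differ by
$$\tfrac14\,\mathbb E\big[\lambda(a|\bar u|-a^2/2)-\lambda(-a|\bar u|-a^2/2)\big]\ge c_1a,$$
where $u$ is standard normal and $c_1>0$ is absolute.

Suppose an estimator came within $c_1a/3$ of the test error with probability above $2/3$, for every target and learner. Thresholding it would distinguish the two cases with error probabilities at most $1/3+o(1)$. For large $N$ and then large $d$, this contradicts the total variation bound.

For $K>3$, split class $0$ at random into $K-2$ equally likely classes, and give them the value $0$ in $\mathbf f$. Each has probability at least $1/(2K)\ge\epsilon$, and the argument is unchanged. $\square$
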